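# Limits of dimension learning via probabilistic principal component analysis when the effective sample size is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voting rule of Deng and Craiu selects the number of principal components without using the sample size, which is attractive when observations are correlated. We determine what this costs. Consider Gaussian data of fixed dimension $n$ with effective rank at most $K\le n-2$, and with a separable covariance satisfying two eigenvalue bounds. Suppose that an estimator finds the rank with prescribed power once the unknown effective sample size $N$ exceeds a regularly varying function $M(\theta)\gg\theta^{-2}$ of the weakest signal $\theta$. At every fixed covariance of rank below $K$, its error probability is then asymptotically at least $\kappa\{N/M(N^{-1/2})\}^{d/2}$, where $d=(n-K)(n-K+1)/2-1$ and $\kappa$ is explicit. This holds for every estimator based on the sample covariance alone. It holds for all estimators, under a least favourable correlation, when the number of observations is much larger than $M(N^{-1/2})$. A simple estimator attains the bound, including the constant. With a continuous grid and trace normalization, the voting rule needs $N$ of order $\theta^{-4}$ and errs with probability of order $N^{-d/2}$. In these settings, neither order can be improved without worsening the other. We also construct an example that forces polynomial error in growing dimension, for weak signals and fixed $n-K$.

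**Keywords:** dimension estimation; effective sample size; lower bound; matrix normal distribution; model selection; probabilistic principal component analysis.

## 1. Introduction

Let $X\in\mathbb R^{n\times m}$ be a data matrix, for example $n$ tissue samples measured at $m$ genes. In probabilistic principal component analysis (PPCA) [1], each column has covariance
$$\Phi=WW^T+\zeta^2I_n,$$
and the aim is to learn the *effective rank* $k=\operatorname{rank}(W)$. The difficulty depends on the weakest signal $\theta=\lambda_k(\Phi)/\zeta^2-1$ and on the accuracy of $S=XX^T/m$. With independent columns, $S-\Phi$ is of order $m^{-1/2}$. With correlated columns it is of order $N^{-1/2}$, where the *effective sample size* $N$ is unknown and may be far below $m$. Efron [2] estimated $N\approx17$ in a microarray study with $m=20{,}426$.

Earlier work falls into three groups. The first calibrates a criterion by a known sample size. It includes Minka's Laplace approximation [3] and the information criteria, whose error probabilities were bounded in [4] and whose consistency in high dimension was studied in [5]. Recently, Drton et al. [6] obtained the exact learning coefficients of PPCA and a corrected Bayesian information criterion. The lower bounds in this group concern independent data. Cai et al. [7] found the order of the smallest detectable signal. Chambaz [8] showed that a consistent estimator of a model order cannot overestimate with probability as small as $e^{-cm}$, which still permits decay faster than any power of $m$.

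The second group looks for a break in the spectrum, using a profile likelihood [9], eigenvalue differences [10] or eigenvalue ratios [11]. Deng and Craiu [12] combined this idea with a penalized PPCA likelihood. Each penalty on a logarithmic grid votes for a dimension, and the dimension with the most votes is selected. A related tuning by stability appears in [13]. The factor $m$ cancels from the voting rule, which tolerated moderately correlated observations in simulations. Its theoretical support in [12] is that the logarithmic length of the interval of penalties selecting $k$ diverges with $m$.

The third group studies unknown dependence or an unknown noise level. Efron [2] and Hoff [14] described how row and column correlations are confounded, and Ding and Yang [15] estimated the number of spikes under a separable covariance. In inverse problems, rules that ignore the noise level fail in the worst case [16], while Gaussian model selection remains possible with an unknown variance [17]. To our knowledge, the smallest error probability in rank selection with an unknown effective sample size has not been determined, even up to order.

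Here we determine it for fixed $n$, with the exact constant. An estimator that must detect weak components at a prescribed rate has an error probability that decays no faster than a power of $N$. This applies to all rules based on $S$ alone, and to arbitrary estimators when $m$ is sufficiently large relative to $N$. The power is governed by the codimension of the matrices with a repeated smallest eigenvalue. A continuous-grid version of the voting rule lies on the resulting frontier up to constants. The proof applies the Neyman–Pearson lemma in the directions normal to the largest candidate model. Its geometric ingredients are classical: tube coordinates [18] and the codimension count of von Neumann and Wigner [19].

Section 2 introduces the model. Section 3 gives the lower bound, an estimator that attains it, and the analysis of voting. Section 4 treats growing dimension, and Section 5 discusses the scope of the results. Proofs are in the appendices.

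## 2. Probabilistic principal component analysis with correlated observations

We use the matrix normal model
$$X=\Phi^{1/2}Z\Psi^{1/2},\tag{1}$$
where $Z\in\mathbb R^{n\times m}$ has independent standard normal entries and $m\ge n$. The matrix $\Phi$ is positive definite, and $\Psi$ is positive semi-definite with trace $m$. Both are unknown, and the law of $X$ is denoted by $P_{\Phi,\Psi}$. Ordinary PPCA is the case $\Psi=I_m$. Following [2], the effective sample size is
$$N=m^2/\operatorname{tr}(\Psi^2)\le m.$$

Fix $\Lambda>1$ and $B\ge1$. With eigenvalues listed in decreasing order, we call $\Phi$ and $\Psi$ *admissible* if
$$\lambda_1(\Phi)/\lambda_n(\Phi)<\Lambda,\qquad \lambda_1(\Psi)\le Bm/N.\tag{2}$$
The second condition prevents a few eigenvalues from dominating $\operatorname{tr}(\Psi^2)$. It holds with $B=1$ for multiples of projections, including $I_m$. It holds with $B=4$ for the autoregressive matrices $\Psi_{ij}=\rho^{|i-j|}$, $0\le\rho<1$.

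For a positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and for $1\le q\le n-1$, define
$$s_q=\frac1{n-q}\sum_{i>q}\lambda_i,\qquad \theta_q=\frac{\lambda_q}{s_q}-1,\qquad R_q^2=\sum_{i>q}\Big(\frac{\lambda_i}{s_q}-1\Big)^2.$$
These are the noise variance, the weakest signal and the lack of fit in the PPCA fit of rank $q$. The effective rank $k(\Phi)$ is the number of eigenvalues of $\Phi$ that exceed the smallest one. When it is positive, we write $\theta(\Phi)=\theta_{k(\Phi)}(\Phi)$.

An estimator $\hat k$ consists of a measurable function of $X$ for each $m$. It is *based on $S$ alone* if it is the same function of $S$ for every $m$. A constant estimator is perfect at one rank, so a lower bound at a fixed $\Phi$ requires some demand on the power at other ranks.

**Definition 2.1.** A *budget* is a continuous non-increasing function $M:(0,\infty)\to[1,\infty)$ such that, for some $\alpha\ge2$ and all $t>0$,
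$$M(t\theta)/M(\theta)\to t^{-\alpha}\quad\text{and}\quad\theta^2M(\theta)\to\infty\qquad(\theta\to0).$$
Fix $\beta\in(0,1)$. An estimator *meets the budget at rank $q$* if
$$\liminf P_{\Phi,\Psi}(\hat k=q)\ge1-\beta$$
along every sequence of admissible pairs with $k(\Phi)=q$, $N\to\infty$ and $N\ge M(\theta(\Phi))$.

Thus $M(\theta)$ is the effective sample size that the estimator is allowed for finding a signal of size $\theta$. It may exceed the parametric order $\theta^{-2}$ by an arbitrarily slowly growing factor.

## 3. The least error probability compatible with a budget

In this section $n$ is fixed, and $K\in\{1,\dots,n-2\}$ is the largest candidate rank. Put
$$d_q=\tfrac12(n-q)(n-q+1)-1,\qquad d=d_K,\qquad \varepsilon_N=\{N/M(N^{-1/2})\}^{1/2}.$$
Definition 2.1 implies that $\varepsilon_N\to0$. Let $z_q^2$ be the $1-\beta$ quantile of $\chi^2_{d_q}$, and let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

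We give the space $\mathrm{Sym}_p$ of symmetric $p\times p$ matrices the Frobenius norm $\|\cdot\|$, and write $\gamma$ for the standard normal density on any Euclidean space. For $0\le k<K$, let $\mathcal C\subset\mathrm{Sym}_{n-k}$ be the set of matrices whose smallest eigenvalue has multiplicity exactly $n-K$. It is a submanifold of codimension $d$. For $x\in\mathcal C$, let $g(x)$ be the gap between the two smallest distinct eigenvalues. Define
$$\kappa=\omega_d\,z_K^{\,d}\int_{\mathcal C}\{\sqrt2\,g(x)\}^{\alpha d/2}\,\gamma(x)\,dx,\tag{3}$$
where $dx$ is surface measure. This constant is positive and finite, and depends only on $n-k$, $n-K$, $\alpha$ and $\beta$. Formula (A2) expresses it through eigenvalues.

### 3.1. A lower bound

**Theorem 3.1.** *Let $\hat k$ meet a budget $M$ at rank $K$. Fix an admissible $\Phi$ with $k(\Phi)=k<K$, and let $\Psi$ run through any admissible sequence with $N\to\infty$.*

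*(a) If $m/M(N^{-1/2})\to\infty$, then*
$$\liminf\ \varepsilon_N^{-d}\int P_{\Phi,\,O^T\Psi O}(\hat k=K)\,dO\ \ge\ \kappa,$$
*where $dO$ is the Haar probability measure on the $m\times m$ orthogonal matrices. In particular, the bound holds for some column covariances with the same eigenvalues as $\Psi$.*

*(b) If $\hat k$ is based on $S$ alone, then, with no condition on $m$,*
$$\liminf\ \varepsilon_N^{-d}\,P_{\Phi,\Psi}(\hat k=K)\ \ge\ \kappa.$$
*Here it suffices that the budget is met for independent columns.*

The proof is in Appendix B.

**Remark 1.** Sampling error spreads the noise eigenvalues over a range of order $N^{-1/2}$. Occasionally the last $n-K$ of them fall unusually close together. Then $S$ looks like a much more accurate estimate of a covariance of rank $K$ with signal of order $N^{-1/2}$, and the budget obliges the estimator to report $K$. The probability of such a cluster is of the order of its relative width $\varepsilon_N$ raised to the codimension $d$.

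**Remark 2.** The restriction $K\le n-2$ cannot be dropped. For $K=n-1$ the same proof applies with $d=0$ and gives the lower bound $1-\beta$. In the settings of Theorem 3.1, an estimator that meets any budget at rank $n-1$ is therefore inconsistent at every smaller rank.

### 3.2. An estimator that attains the bound

Say that $q\in\{1,\dots,K\}$ *passes* if
$$M\{\theta_q(S)\}\,R_q^2(S)\le2z_q^2.\tag{4}$$
Let $k^*$ be the largest $q$ that passes, and put $k^*=0$ if none does. Condition (4) is a sphericity test for the last $n-q$ eigenvalues, with the unknown sample size replaced by the budget for the fitted signal. The estimator $k^*$ is based on $S$ alone.

**Theorem 3.2.** *The estimator $k^*$ meets the budget $M$ at each of the ranks $1,\dots,K$. For every fixed admissible $\Phi$ with $k(\Phi)=k<K$, and along every admissible sequence of $\Psi$ with $N\to\infty$,*
$$P_{\Phi,\Psi}(k^*\ne k)=\{\kappa+o(1)\}\,\varepsilon_N^{\,d}.$$

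The proof is in Appendix B. A single estimator thus attains the lower bound at all such $\Phi$. Table 1 gives examples.

| Budget for small $\theta$ | Least error probability |
|---|---|
| $A\theta^{-2}\log(1/\theta)$ | $\sim\kappa\,\{2/(A\log N)\}^{d/2}$ |
| $A\theta^{-\alpha}$, $\alpha>2$ | $\sim\kappa A^{-d/2}N^{-d(\alpha-2)/4}$ |
| $A\theta^{-4}$, with $K=n-2$ and $k=n-3$ | $\sim405\log(1/\beta)/(2AN)$ |

*Table 1. Consequences of Theorems 3.1 and 3.2.*

**Remark 3.** The condition on $m$ in Theorem 3.1(a) has the correct order. Add to (4) the requirement $M\{\theta_q(S)\}\le2m$. We check in Appendix B that the modified estimator still meets the budget, and that its error is $o(\varepsilon_N^d)$ whenever $m/M(N^{-1/2})\to0$. For independent columns and $M(\theta)\sim A\theta^{-4}$, its error is $O(e^{-c\sqrt m})$. Every rule based on $S$ alone with that budget has error at least of order $m^{-d/2}$.

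### 3.3. How far the voting strategy can be improved

Rescale the eigenvalues $\lambda_i$ of $S$ to have sum $n$. Up to an additive constant, $-2/m$ times the penalized profile log-likelihood of [12] is
$$F_q(\delta)=\sum_{i\le q}\log\lambda_i+(n-q-q\delta)\log\frac{(n-q)s_q}{n-q-q\delta}-q\delta.\tag{5}$$
The range of the penalty prescribed there is $0<\delta\le u_q$, where $u_q=(n-q)(1-s_q)/q$. For $0<\delta\le u_1$, let $q(\delta)$ minimize $F_q(\delta)$ over those $q\in\{1,\dots,K+1\}$ with $\delta\le u_q$. Define
$$V_q=\int_0^{u_1}\mathbf 1\{q(\delta)=q\}\,\frac{d\delta}{\delta},\qquad \tilde k=\operatorname*{arg\,max}_{1\le q\le K}V_q,$$
with ties resolved in favour of the smaller index. The penalties that select $K+1$ include all sufficiently small ones and are discarded. For $K=n-2$, this plays the role of the lower end of the grid in Algorithm 1 of [12].

This version of the rule uses logarithmic length in place of a finite grid, and the whole range of penalties up to $u_1$. It normalizes the trace and does not standardize individual rows or columns.

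**Theorem 3.3.** *Let $2\le K\le n-2$.*

*(a) There is a constant $A=A(n,\Lambda,\beta)$ such that $\tilde k$ meets the budget $\max(1,A\theta^{-4})$ at each of the ranks $1,\dots,K$.*

*(b) For every fixed admissible $\Phi$ with $1\le k(\Phi)<K$, and along every admissible sequence of $\Psi$ with $N\to\infty$,*
$$P_{\Phi,\Psi}\{\tilde k\ne k(\Phi)\}\asymp N^{-d/2}.$$

The proof is in Appendix C. The next result is immediate from Theorem 3.1, because $N^{d/2}\varepsilon_N^d=\{N^2/M(N^{-1/2})\}^{d/2}$.

**Corollary 3.4.** *Take $\Phi$ and $\Psi$ as in Theorem 3.3(b). Consider either an estimator based on $S$ alone, or an arbitrary estimator when $m/N^2\to\infty$, with its error averaged as in Theorem 3.1(a).*

*(a) If it meets a budget $M(\theta)=O(\theta^{-4})$ at rank $K$, its error probability is eventually at least a constant multiple of that of $\tilde k$.*

*(b) If it meets a budget $M(\theta)=o(\theta^{-4})$ at rank $K$, the ratio of its error probability to that of $\tilde k$ tends to infinity.*

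**Remark 4.** With $K=n-2$, voting needs a signal of order $N^{-1/4}$ in the worst case and errs with probability of order $1/N$. Both rates look poor beside those available for known $N$, yet neither can be improved alone. A smaller search range does help. By Table 1, the smallest budget exponent compatible with error $O(1/N)$ is $\alpha=2+4/d$. This equals $4$, $14/5$ and $22/9$ for $K=n-2$, $n-3$ and $n-4$.

## 4. An example in growing dimension

Polynomial error persists as $n$ grows. In the next theorem, power is demanded only for independent columns, and the error occurs on pure noise.

**Theorem 4.1.** *Fix $r\ge2$ and $\Lambda>1$, and put $K=n-r$ and $d=r(r+1)/2-1$. There are constants $a_r,c_r>0$, depending only on $r$, with the following property. Let $n\to\infty$, and let $m=m_n$ and $\vartheta=\vartheta_n>0$ satisfy*
$$n^{2/3}\vartheta\to0,\qquad m\vartheta^2\ge1.$$
*Suppose that $P_{\Phi,I}(\hat k=K)\ge1/2$ for every admissible $\Phi$ with $k(\Phi)=K$ and $\theta(\Phi)\ge\vartheta$. Then, for all large $n$, there are $\zeta^2=1+o(1)$ and $\Psi$ such that*
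$$P_{\zeta^2I,\Psi}(\hat k=K)\ \ge\ c_r\,(m\vartheta^2)^{-d/2}.$$
*The matrix $\Psi$ has rank $\nu=\lceil a_r^2n^{-1/3}\vartheta^{-2}\rceil$, and its non-zero eigenvalues are all $\{1+o(1)\}m/\nu$. In particular, $N\sim\nu$ and $N/n\to\infty$.*

The proof is in Appendix D. It uses a product of two Gaussian matrices. Given one factor, the product has independent columns, and given the other, it is pure noise with correlated columns. This is an exact form of the leakage between row and column correlations discussed by Efron [2].

**Remark 5.** Take $\vartheta=t\sqrt{n/m}$ with $t$ a large constant, and let $m/n^{7/3}\to\infty$. For independent columns, counting the eigenvalues above $(1+\vartheta/2)\lambda_n(S)$ recovers the rank whenever $\|ZZ^T/m-I\|_{\rm op}\le\vartheta/10$. Its error is therefore $O(e^{-cn})$. By Theorem 4.1, any estimator with this guarantee reports $n-2$ components with probability at least $c_2/(t^2n)$ on some correlated data that contain none.

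## 5. Concluding remarks

A rule that does not know the effective sample size must infer the accuracy of $S$ from the eigenvalues that it treats as noise. When only $n-K$ eigenvalues are guaranteed to be noise, $d$ degrees of freedom are available for this purpose. Theorems 3.1 and 3.2 give the exact consequence, and they show that the slow rates of voting are jointly optimal for its search range. Since $d$ grows quadratically in $n-K$, prior knowledge that excludes even a few of the largest ranks is valuable. The bound is mild when $K$ is far below $n$.

The exact results are asymptotic in $N$ for fixed $n$, and they assume the Gaussian model (1) with the bounds (2). They do not cover heavy tails or doubly standardized data. For voting we have determined orders but not constants. In growing dimension we have proved a lower bound only, and a matching upper bound remains open.

## Appendix A. Lemmas

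In Appendices A–C, $n$ is fixed, and $c,C$ denote positive constants that do not depend on $N$, $m$ or $\Psi$. Let $w_j$ be the eigenvalues of $\Psi/m$, so that $\sum w_j=1$, $\sum w_j^2=1/N$ and $w_j\le B/N$. Diagonalizing $\Psi$ gives
$$S=\Phi^{1/2}\big(I+\sqrt{2/N}\,T\big)\Phi^{1/2},\qquad T=\sum_jv_j\frac{\xi_j\xi_j^T-I}{\sqrt2},\qquad v_j=\sqrt N\,w_j,\tag{A1}$$
with independent standard normal vectors $\xi_j\in\mathbb R^n$.

**Lemma A.1.** *For large $N$, $P(\|T\|>t)\le C\exp\{-c\min(t^2,t\sqrt N)\}$ for all $t>0$. Moreover, $T$ has a density $f_T(y)\le Ce^{-c\|y\|}$ on $\mathrm{Sym}_n$, and $f_T\to\gamma$ uniformly as $N\to\infty$.*

*Proof.* We have $\sum v_j^2=1$ and $v_j\le B/\sqrt N$. Bernstein's inequality, applied to each entry, gives the tail bound. Each $(\xi_j\xi_j^T-I)/\sqrt2$ has identity covariance on $\mathrm{Sym}_n$, so $T$ is asymptotically standard normal by Lyapunov's theorem.

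Let $\eta=1/(12n^2)$, and take $N$ so large that all $v_j^2\le\eta$. At $U\in\mathrm{Sym}_n$, the characteristic function of the $j$th summand has modulus
$$\det(I+2v_j^2U^2)^{-1/4}\le(1+2v_j^2\|U\|^2)^{-1/4}\le(1+2\eta\|U\|^2)^{-v_j^2/(4\eta)}.$$
The last step uses the concavity of the logarithm. Split the sum as $T=T_1+T_2$, with $\sum v_j^2\ge1/3$ in each part. The characteristic functions of $T$, $T_1$ and $T_2$ are bounded by the integrable function $(1+2\eta\|U\|^2)^{-n^2}$. Fourier inversion and dominated convergence show that $f_T\to\gamma$ uniformly, and that $T_1$ and $T_2$ have densities bounded by $C$. Splitting the convolution integral gives
$$f_T(y)\le C\,P(\|T_1\|\ge\|y\|/2)+C\,P(\|T_2\|\ge\|y\|/2).$$
The tail bound also holds for $T_1$ and $T_2$, which completes the proof. ∎

**Lemma A.2.** *Fix $\Phi$ with effective rank $k$ and smallest eigenvalue $\zeta^2$, and put $p=n-k$. There is a diffeomorphism $\Gamma$ from a neighbourhood $\mathcal U$ of $\Phi$ onto a ball of radius at most $1/2$ about $0=\Gamma(\Phi)$ in $\mathrm{Sym}_n$, with the following properties.*

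*(a) For $S\in\mathcal U$, the $p$ smallest eigenvalues of $S$ are those of $\zeta^2\{I+\Gamma(S)_{22}\}$, where the subscript denotes the lower right $p\times p$ block. The other eigenvalues are strictly larger.*

*(b) Let $\Phi'\to\Phi$ and $N\to\infty$. Under $P_{\Phi',\Psi}$, the matrix $Y=\sqrt{N/2}\,\{\Gamma(S)-\Gamma(\Phi')\}$, defined on $\{S\in\mathcal U\}$, has a sub-probability density that converges to $\gamma$ locally uniformly and in $L^1$.*

*(c) If $\Phi'=\Phi$, this density is at most $Ce^{-c\|y\|}$, and $P(S\notin\mathcal U)\le Ce^{-cN}$.*

*Proof.* Rotate and rescale so that $\Phi=\operatorname{diag}(\Phi_1,I_p)$, with $\Phi_1-I$ positive definite. Consider the map
$$(S_1,Q,S_2)\mapsto S=e^{\Omega}\operatorname{diag}(S_1,S_2)e^{-\Omega},\qquad\Omega=\begin{pmatrix}0&-Q^T\\Q&0\end{pmatrix}.$$
At $(\Phi_1,0,I)$, its derivative has diagonal blocks $dS_1$ and $dS_2$ and lower left block $dQ\,(\Phi_1-I)$. It is therefore a local diffeomorphism. Define
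$$\Gamma_{11}=\Phi_1^{-1/2}S_1\Phi_1^{-1/2}-I,\qquad\Gamma_{21}=Q(\Phi_1-I)\Phi_1^{-1/2},\qquad\Gamma_{22}=S_2-I.$$
For $k=0$ this means $\Gamma(S)=S-I$. Property (a) holds on a small neighbourhood, and the derivative of $\Gamma$ at $\Phi$ is $E\mapsto\Phi^{-1/2}E\Phi^{-1/2}$.

By (A1), $T=t(Y)$ on $\{S\in\mathcal U\}$, where
$$t(y)=\sqrt{N/2}\,\Big[\Phi'^{-1/2}\,\Gamma^{-1}\big\{\Gamma(\Phi')+\sqrt{2/N}\,y\big\}\,\Phi'^{-1/2}-I\Big].$$
The density of $Y$ is $f_T(t(y))|\det Dt(y)|$. Since $t(0)=0$ and $Dt$ tends to the identity locally uniformly, Lemma A.1 and Scheffé's lemma give (b). If $\Phi'=\Phi$ and the ball is small, then $Dt$ is within $1/2$ of the identity in operator norm throughout its convex domain. Hence $\|t(y)\|\ge\|y\|/2$ and the Jacobian is bounded, so (c) follows from Lemma A.1. ∎

**Lemma A.3.** *Let $2\le r<p$ and $\ell=p-r$. The set $\mathcal C\subset\mathrm{Sym}_p$ of matrices whose smallest eigenvalue has multiplicity exactly $r$ is an embedded submanifold of codimension $d=r(r+1)/2-1$. Its surface measure in a ball about $0$ grows polynomially with the radius.*

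*For $y\in\mathrm{Sym}_p$ with eigenvalues $y_1\ge\dots\ge y_\ell>y_{\ell+1}\ge\dots\ge y_p$, write $y=x+H$, where $x\in\mathcal C$ is obtained by replacing the last $r$ eigenvalues by their mean $s$. Given $x$, the matrix $H$ ranges over the traceless symmetric operators on the lowest eigenspace of $x$ with $\lambda_1(H)<g(x)$. In these coordinates,*
$$dy=J(x,H)\,dH\,dx,\qquad0<J\le1,\qquad\lim_{H\to0}J(x,H)=1.$$
*Moreover, $\|y\|^2=\|x\|^2+\|H\|^2$ and $\|H\|\le r\,g(x)$.*

*Proof.* Describe $y$ by the eigenspace $E$ of its last $r$ eigenvalues, its restriction $y'$ to $E^\perp$, and its restriction $y''$ to $E$. Rotating an eigenvector $e_j\in E$ towards an eigenvector $e_i\in E^\perp$ moves $y$ with velocity $\pm(y_i-y_j)(e_ie_j^T+e_je_i^T)$. These directions are orthogonal to each other and to all changes of $y'$ and $y''$. The description is thus a diffeomorphism, and $\mathcal C$ is given by $y''=sI$.

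With a suitably normalized invariant measure $dE$ on the Grassmannian, the same orthogonality gives
$$dy=\prod_{i\le\ell<j}(y_i-y_j)\,dE\,dy'\,dy'',\qquad dx=\prod_{i\le\ell}(y_i-s)^r\,dE\,dy'\,\sqrt r\,ds.$$
The second formula gives polynomial growth. Since $dy''=\sqrt r\,ds\,dH$,
$$J=\prod_{i\le\ell}\ \prod_{j>\ell}\frac{y_i-y_j}{y_i-s}.$$
For each $i$, the factors are positive with mean one, so their product is at most one.

Orthogonality of $x$ and $H$ follows from $\operatorname{tr}H=0$. Finally, the eigenvalues $h_j$ of $H$ sum to zero and lie in $[-(r-1)g,g]$. Summing $(g-h_j)\{h_j+(r-1)g\}\ge0$ gives $\|H\|^2\le r(r-1)g^2$. ∎

To evaluate (3), let $\mathcal Z_p=\int_{y_1>\dots>y_p}\prod_{i<j}(y_i-y_j)\,e^{-\sum y_i^2/2}\,dy_1\cdots dy_p$. Passing to eigenvalues in the two measures above and using $\int\gamma=1$ gives, for $b\ge0$,
$$\int_{\mathcal C}g^b\gamma\,dx=\frac{\sqrt r\,\mathcal Z_r}{(2\pi)^{(d+1)/2}\mathcal Z_p}\int_{y_1>\dots>y_\ell>s}(y_\ell-s)^b\prod_{i<j\le\ell}(y_i-y_j)\prod_{i\le\ell}(y_i-s)^r\,e^{-(\sum_{i\le\ell}y_i^2+rs^2)/2}\,dy_1\cdots dy_\ell\,ds.\tag{A2}$$
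For $p=3$, $r=2$ and $b=4$, this equals $405/(16\pi)$. With $z_K^2=2\log(1/\beta)$, it yields the last row of Table 1.

The next lemma turns power along a submanifold into a lower bound on probability. Let $v(t)$ be the volume of the centred ball in $\mathbb R^d$ with standard normal probability $t$. For $d=0$, put $v(t)=t$.

**Lemma A.4.** *Let $\mathcal M\subset\mathbb R^D$ be a smooth embedded submanifold of codimension $d$, let $\mathcal K\subset\mathcal M$ be compact, and let $\sigma:\mathcal M\to(0,\infty)$ be continuous. Along a sequence $\varepsilon\to0$, let $f_\varepsilon\ge0$ converge locally uniformly to $\gamma$. Let the measurable functions $\phi_\varepsilon:\mathbb R^D\to[0,1]$ satisfy*
$$\liminf\ \inf_{x\in\mathcal K}E\,\phi_\varepsilon\{x+\varepsilon\sigma(x)\xi\}\ge1-\beta,$$
*where $\xi$ is standard normal in $\mathbb R^D$. Then*
$$\liminf\ \varepsilon^{-d}\int\phi_\varepsilon f_\varepsilon\ \ge\ v(1-\beta)\int_{\mathcal K}\sigma^d\gamma\,dx.$$

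*Proof.* Fix $0<\eta<(1-\beta)/2$, and choose $\rho$ with $P(\|\xi\|>\rho)\le\eta$. Let $\Pi_x$ be the orthogonal projection onto the tangent space at $x$, and put
$$G_x(u)=(2\pi)^{-(D-d)/2}e^{-\|\Pi_xu\|^2/2}\,\mathbf 1\{\|u\|\le\rho\}.$$
Integrate $\phi_\varepsilon\{x+\varepsilon\sigma(x)u\}G_x(u)$ over the tangential component of $u$. The result is a function of the normal component with values in $[0,1]$. For small $\varepsilon$ and all $x\in\mathcal K$, its standard normal mean is at least $1-\beta-2\eta$. By the Neyman–Pearson lemma, the indicator of a centred ball has the least Lebesgue integral among such functions. Therefore
$$\int\phi_\varepsilon\{x+\varepsilon\sigma(x)u\}\,G_x(u)\,du\ge v(1-\beta-2\eta).$$
For $d=0$ this inequality is immediate. Multiply it by $\{\varepsilon\sigma(x)\}^d\gamma(x)$, substitute $y=x+\varepsilon\sigma(x)u$, and integrate over $\mathcal K$. This gives
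$$\int\phi_\varepsilon Q_\varepsilon\ \ge\ \varepsilon^d\,v(1-\beta-2\eta)\int_{\mathcal K}\sigma^d\gamma\,dx,\tag{A3}$$
where
$$Q_\varepsilon(y)=\int_{\mathcal K}\frac{\gamma(x)}{\{\varepsilon\sigma(x)\}^{D-d}}\,G_x\Big(\frac{y-x}{\varepsilon\sigma(x)}\Big)dx.$$

We claim that $Q_\varepsilon\le\{1+o(1)\}f_\varepsilon$ uniformly. Suppose that $Q_\varepsilon(y)>0$, and choose $x_0\in\mathcal K$ at which the integrand is positive. All such points $x$ lie within $O(\varepsilon)$ of $y$ and of $x_0$. By compactness, uniformly over these points and over $y$,
$$\sigma(x)/\sigma(x_0)\to1,\qquad\Pi_x-\Pi_{x_0}\to0,\qquad\gamma(x)/f_\varepsilon(y)\to1.$$
On this part of $\mathcal M$, the map $x\mapsto\Pi_{x_0}x$ is injective with Jacobian $1+o(1)$. The argument of $G_x$ is bounded by $\rho$. Hence the integrand is at most $\{1+o(1)\}f_\varepsilon(y)$ times a normal density on the tangent space at $x_0$, with mean $\Pi_{x_0}y$ and covariance $\varepsilon^2\sigma(x_0)^2I$, evaluated at $\Pi_{x_0}x$. That density integrates to one, which proves the claim. Insert the claim in (A3) and let $\eta\to0$. ∎

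The last lemma extends a classical limit [20] to weak signals and correlated columns.

**Lemma A.5.** *Consider admissible pairs with $\zeta^2=1$, $k(\Phi)=k\ge1$, $N\to\infty$ and $N\ge M(\theta)$, where $\theta=\theta(\Phi)$. Then $N\theta^2\to\infty$, and $\lambda_i(S)-\lambda_i(\Phi)=O_P(N^{-1/2})$ for all $i$. Moreover, $\sqrt{N/2}\,\{\lambda_i(S)-1\}_{i>k}$ converges in law to the ordered eigenvalues of a standard normal element of $\mathrm{Sym}_{n-k}$.*

*Proof.* Along a subsequence with $\theta\to0$, we have $N\theta^2\ge\theta^2M(\theta)\to\infty$. Along one with $\theta$ bounded away from zero, $N\theta^2\to\infty$ as well. The second assertion follows from (A1) and Weyl's inequality.

Partition $S$ in an eigenbasis of $\Phi$. Then $\|S_{12}\|=O_P(N^{-1/2})$, and
$$\Delta:=\lambda_{\min}(S_{11})-\lambda_{\max}(S_{22})=\theta\{1+o_P(1)\}.$$
Suppose that $\Delta>0$ and $\mu\le\lambda_{\max}(S_{22})$. Then $S-\mu I$ has as many negative eigenvalues as its Schur complement
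$$S_{22}-\mu I-S_{21}(S_{11}-\mu I)^{-1}S_{12}.$$
Together with interlacing, this shows that the last $n-k$ eigenvalues of $S$ differ from those of $S_{22}$ by at most $\|S_{12}\|^2/\Delta=o_P(N^{-1/2})$. Finally, $\sqrt{N/2}\,(S_{22}-I)=T_{22}$ is asymptotically standard normal. ∎

## Appendix B. The least error probability

### B.1. Proof of Theorem 3.1

For part (a), let $O$ be Haar distributed and independent of $X$. Given $O$, the matrix $XO$ has law $P_{\Phi,O^T\Psi O}$. Given $X$, it has the law of $(mS)^{1/2}V$, where $V$ is uniform among the $n\times m$ matrices with orthonormal rows. Hence, for each $m$, there is a function $\phi$ with values in $[0,1]$ such that
$$\int P_{\Phi',O^T\Psi'O}(\hat k=K)\,dO=E_{\Phi',\Psi'}\,\phi(S)\qquad\text{for all }\Phi',\Psi'.\tag{B1}$$
For part (b), let $\phi(S)=\mathbf 1\{\hat k=K\}$. In both cases we must bound $E_{\Phi,\Psi}\phi(S)$ from below.

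Take $\Gamma$ from Lemma A.2. Put $\phi_N(y)=\phi\{\Gamma^{-1}(\sqrt{2/N}\,y)\}$ where this is defined, and $\phi_N(y)=0$ elsewhere. Let $f_N$ be the density of $Y=\sqrt{N/2}\,\Gamma(S)$ under $P_{\Phi,\Psi}$. Then
$$E_{\Phi,\Psi}\phi(S)\ge\int\phi_Nf_N,$$
and $f_N\to\gamma$ locally uniformly.

Let $\mathcal M=\{x\in\mathrm{Sym}_n:x_{22}\in\mathcal C\}$, fix a compact set $\mathcal K\subset\mathcal M$, and put $\sigma(x)=\{\sqrt2\,g(x_{22})\}^{\alpha/2}$. For $x\in\mathcal K$ and large $N$, define
$$\Phi_x=\Gamma^{-1}(\sqrt{2/N}\,x),\qquad N_x=\lceil M(\theta(\Phi_x))\rceil.$$
The matrix $\Phi_x$ is admissible because it tends to $\Phi$. By Lemma A.2(a), it has effective rank $K$, and $\theta(\Phi_x)\sim\sqrt{2/N}\,g(x_{22})$. Since $M$ is monotone, the convergence in Definition 2.1 is locally uniform in $t$. Thus, uniformly on $\mathcal K$,
$$N_x\sim M(N^{-1/2})\,\sigma(x)^{-2},\qquad\sqrt{N/N_x}\sim\varepsilon_N\sigma(x).\tag{B2}$$

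In part (a), $N_x\le m$ eventually, and we take $\Psi_x=(m/N_x)\operatorname{diag}(I_{N_x},0)$. In part (b), we take $N_x$ independent columns, so that $\Psi_x=I_{N_x}$. In either case $\Psi_x$ and all its rotations are admissible, with effective sample size $N_x\ge M(\theta(\Phi_x))$. Definition 2.1 applies to every sequence of such pairs, so it applies uniformly to them. Using (B1) in part (a), we obtain
$$\liminf\ \inf_{x\in\mathcal K}E_{\Phi_x,\Psi_x}\phi(S)\ge1-\beta.$$

Under $P_{\Phi_x,\Psi_x}$, Lemma A.2(b) shows that $S\in\mathcal U$ with probability tending to one, and that
$$\sqrt{N/2}\,\Gamma(S)=x+\sqrt{N/N_x}\;\xi',$$
where the law of $\xi'$ tends to the standard normal law in total variation. The convergence is uniform on $\mathcal K$, since the lemma applies to every sequence of points $x$. By (B2), replacing $\sqrt{N/N_x}$ by $\varepsilon_N\sigma(x)$ changes the law by a further $o(1)$ in total variation.

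The hypothesis of Lemma A.4 therefore holds for $\phi_N$, and
$$\liminf\ \varepsilon_N^{-d}\,E_{\Phi,\Psi}\phi(S)\ge\omega_dz_K^d\int_{\mathcal K}\sigma^d\gamma\,dx.$$
Let $\mathcal K$ increase to $\mathcal M$. The blocks other than $x_{22}$ integrate to one, so the right side tends to $\kappa$. ∎

### B.2. Proof of Theorem 3.2

The estimator is scale invariant, so we take $\zeta^2=1$.

*The budget.* Consider a sequence as in Lemma A.5 with $1\le k\le K$. Then $\theta_k(S)/\theta\to1$ in probability. Regular variation and continuity of $M$ give
$$M\{\theta_k(S)\}=\{1+o_P(1)\}M(\theta)\le\{1+o_P(1)\}N.\tag{B3}$$
Also, $NR_k^2(S)/2$ converges in law to the squared norm of the traceless part of a standard normal element of $\mathrm{Sym}_{n-k}$, which is $\chi^2_{d_k}$. Hence $k$ passes with probability at least $1-\beta-o(1)$.

For $k<q\le K$, we have $N\theta_q^2(S)=O_P(1)$, so $M\{\theta_q(S)\}/N\to\infty$ in probability. Since $n-q\ge2$, the variable $NR_q^2(S)$ has an almost surely positive limit in law. Thus $q$ passes with probability tending to zero, and the budget is met.

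*The error probability.* Fix $\Phi$ with $k(\Phi)=k<K$. If $k\ge1$, then $k$ passes throughout a neighbourhood of $\Phi$, because $R_k(\Phi)=0$. By Lemma A.1, $P(k^*<k)\le Ce^{-cN}$.

Fix $q$ with $k<q\le K$. On $\{S\in\mathcal U\}$, put $y=\sqrt{N/2}\,\Gamma(S)_{22}$. By Lemma A.2 and dominated convergence, the density $\bar f_N$ of $y$ tends to $\gamma$ locally uniformly and is at most $Ce^{-c\|y\|}$. Write $y=x+H$ as in Lemma A.3 with $r=n-q$, and denote the corresponding submanifold by $\mathcal C_q$. Let $s$ be the smallest eigenvalue of $x$, and put $a=1+\sqrt{2/N}\,s\in[1/2,3/2]$. Then
$$\theta_q(S)=\sqrt{2/N}\,g(x)/a,\qquad R_q(S)=\sqrt{2/N}\,\|H\|/a.$$
So $q$ passes exactly when $\|H\|\le\varepsilon_N\rho_N(x)$, where
$$\rho_N(x)=z_q\,a\,\bigg[\frac{M(N^{-1/2})}{M\{\sqrt{2/N}\,g(x)/a\}}\bigg]^{1/2}\longrightarrow z_q\{\sqrt2\,g(x)\}^{\alpha/2}.$$

The ratio $M(\theta)/M(2\theta)$ is bounded on $(0,\infty)$. Iterating this bound and using monotonicity gives $M(\theta)/M(t\theta)\le C(1+t)^C$ for all $\theta,t>0$. Consequently $\rho_N(x)\le C(1+\|x\|)^C$, and $\varepsilon_N$ decays no faster than a power of $N$.

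Substitute $H=\varepsilon_NH'$, and set the integrand to zero outside the range of the coordinates. Then
$$\varepsilon_N^{-d_q}P(q\text{ passes},\,S\in\mathcal U)=\int_{\mathcal C_q}\int_{\|H'\|\le\rho_N(x)}J(x,\varepsilon_NH')\,\bar f_N(x+\varepsilon_NH')\,dH'\,dx.$$
The integrand is dominated by $Ce^{-c\|x\|}\mathbf 1\{\|H'\|\le C(1+\|x\|)^C\}$, which is integrable by Lemma A.3. The expression therefore converges to
$$\omega_{d_q}z_q^{d_q}\int_{\mathcal C_q}(\sqrt2\,g)^{\alpha d_q/2}\gamma\,dx<\infty.$$
For $q=K$ this limit is $\kappa$, and $k^*=K$ whenever $K$ passes. For $q<K$ we have $d_q>d$, so these indices contribute $o(\varepsilon_N^d)$. The exponentially small events also contribute $o(\varepsilon_N^d)$. ∎

*Verification of Remark 3.* By (B3) and $N\le m$, the true rank satisfies the added requirement with probability tending to one. The budget is therefore still met. At a fixed $\Phi$, underestimation remains exponentially unlikely.

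If $m/M(N^{-1/2})\to0$, the added requirement eventually fails at each fixed $x\in\mathcal C_q$. The dominated integrals above then tend to zero. If $\Psi=I$ and $M(\theta)\sim A\theta^{-4}$, overestimation requires $\theta_q(S)\ge cm^{-1/4}$ for some $q>k$. This forces $\|T\|\ge cm^{1/4}$, which has probability $O(e^{-c\sqrt m})$ by Lemma A.1.

## Appendix C. The voting strategy

Up to bounded errors, the votes are logarithms of ratios of distances to the smallest eigenvalue.

**Lemma C.1.** *Let $\lambda_1>\dots>\lambda_n>0$ have sum $n$ and satisfy $\lambda_1/\lambda_n\le2\Lambda$. Put $e_q=\lambda_q-\lambda_n$. There is a constant $C_0=C_0(n,\Lambda)$ such that*
$$|V_q-2\log(e_q/e_{q+1})|\le C_0,\qquad1\le q\le K.$$

*Proof.* All constants in this proof depend only on $n$ and $\Lambda$. The $s_q$ are decreasing, and
$$\frac{e_1}{n(n-1)}\le\frac{\lambda_1-1}{n-1}=1-s_1\le1-s_q\le e_1.$$
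Thus $u_q\asymp e_1$ and $\log(1/s_q)\asymp e_1$ for all $q\le n-1$. Differentiating (5) gives
$$F_q'(\delta)=q\log(1/s_q)+q\log\{1-q\delta/(n-q)\}.$$
We also have $(q+1)\log(1/s_{q+1})-q\log(1/s_q)\ge\log(1/s_1)$. Hence there is a small $c_0>0$ such that, for $0<\delta\le c_0e_1$, all indices up to $K+1$ compete and
$$F_{q+1}'(\delta)-F_q'(\delta)\asymp e_1,\qquad1\le q\le K.$$

Let $\psi(t)=t-\log(1+t)$ and $b=\lambda_{q+1}/s_q-1$. Then $b\asymp e_{q+1}$ and $s_{q+1}/s_q=1-b/(n-q-1)$. Therefore
$$F_q(0)-F_{q+1}(0)=\psi(b)+(n-q-1)\,\psi\Big(\frac{-b}{n-q-1}\Big)\asymp e_{q+1}^2.$$
It follows that there are constants $c_1\le c_0\le C_1$ such that, for $\delta\le c_0e_1$ and $q\le K$,
$$F_{q+1}(\delta)<F_q(\delta)\ \text{ if }\ \delta e_1<c_1e_{q+1}^2,\qquad F_{q+1}(\delta)>F_q(\delta)\ \text{ if }\ \delta e_1>C_1e_{q+1}^2.$$

Since the $e_q$ decrease, $q(\delta)=q$ whenever $C_1e_{q+1}^2<\delta e_1<c_1e_q^2$. Conversely, if $q(\delta)=q$ and $\delta\le c_0e_1$, then $c_1e_{q+1}^2\le\delta e_1\le C_1e_q^2$. The remaining range $(c_0e_1,u_1]$ has bounded logarithmic length. Integrating $d\delta/\delta$ proves the lemma. ∎

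*Proof of Theorem 3.3.* The ratios $e_q/e_{q+1}$ are scale invariant. We may therefore compute them from the unnormalized eigenvalues of $S$, with $\zeta^2=1$. For large $N$, these eigenvalues are almost surely distinct.

(a) Consider a sequence of rank $k$ with $N\to\infty$ and $N\ge A\theta^{-4}$. By Lemma A.5, with probability tending to one, Lemma C.1 applies, $e_1\le2\Lambda$ and $e_k\ge\theta/2$. On this event, $e_q/e_{q+1}\le4\Lambda/\theta$ for $q<k$. For $k<q\le K$, Lemma A.5 gives $e_q/e_{q+1}=O_P(1)$, since $q+1<n$.

The same lemma provides $b=b(n,\beta)$ such that $e_{k+1}\le b/\sqrt N$ with probability at least $1-\beta-o(1)$. On the intersection of these events,
$$\frac{e_k}{e_{k+1}}\ge\frac{\theta\sqrt N}{2b}\ge\frac{\sqrt A}{2b\,\theta}.$$
The middle term diverges, so $V_k$ exceeds all later votes outside an event of probability $o(1)$. If $\sqrt A>8b\Lambda\exp(C_0)$, it also exceeds all earlier votes. This proves (a).

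(b) The lower bound follows from (a) and Theorem 3.1(b), because $\varepsilon_N^d=(AN)^{-d/2}$ for large $N$.

For the upper bound, let $k=k(\Phi)$ and $\theta=\theta(\Phi)$. Shrink $\mathcal U$ so that, for $S\in\mathcal U$ with distinct eigenvalues, Lemma C.1 applies, $e_k\ge\theta/2$, and $V_k>V_q$ for all $q<k$. This is possible because $e_{k+1}\to0$ as $S\to\Phi$. If $S\in\mathcal U$ and $\tilde k=q>k$, then
$$\frac{e_k}{e_{k+1}}\le\exp(C_0)\frac{e_q}{e_{q+1}}\le\exp(C_0)\frac{e_{k+1}}{e_{K+1}},$$
so $e_{K+1}\le Ce_{k+1}^2$.

Write $y=\sqrt{N/2}\,\Gamma(S)_{22}=x+H$ as in Lemma A.3 with $r=n-K$. We have $\|H\|\le C\sqrt N\,e_{K+1}$ and $e_{k+1}\le CN^{-1/2}\|y\|$. Also $\|y\|\le C\|x\|$, because $\|H\|\le r\,g(x)$. An error on $\{S\in\mathcal U\}$ therefore requires $\|H\|\le CN^{-1/2}\|x\|^2$. By Lemmas A.2(c) and A.3,
$$P(\tilde k\ne k)\le Ce^{-cN}+C\int_{\mathcal C}\big(N^{-1/2}\|x\|^2\big)^d\,e^{-c\|x\|}\,dx=O(N^{-d/2}).\qquad∎$$

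## Appendix D. Proof of Theorem 4.1

We use two published results about matrices with independent standard normal entries.

(i) For an $a\times b$ matrix with $a\le b$, all singular values lie within $\sqrt a+t$ of $\sqrt b$, except with probability at most $2e^{-t^2/2}$ [21, Theorem II.13].

(ii) Let $\mu_1\le\mu_2\le\dots$ be the squared singular values of an $n\times\nu$ matrix, where $n\to\infty$ and $\limsup n/\nu<1$. For fixed $r$, the variables
$$-\frac{\mu_i-(\sqrt\nu-\sqrt n)^2}{(\sqrt\nu-\sqrt n)(n^{-1/2}-\nu^{-1/2})^{1/3}},\qquad1\le i\le r+1,$$
converge jointly to the largest points $A_1>\dots>A_{r+1}$ of the real Airy point process [22, Theorem I.2.2].

The variable $\Xi=r^{-1}\sum_{i\le r}A_i-A_{r+1}$ is almost surely positive and finite. Choose $a_r>0$ and $b_r>1$ with $P(a_r<\Xi<a_rb_r)>1/2$, and define $\nu$ as in the theorem. The assumptions give $\nu/n\to\infty$ and $\nu/m\to0$.

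*The construction.* Let $Z_1\in\mathbb R^{n\times\nu}$ and $Z_2\in\mathbb R^{\nu\times m}$ be independent standard Gaussian matrices, and put
$$X=\nu^{-1/2}Z_1Z_2.$$
Given $Z_1$, the law of $X$ is $P_{G,I}$, where $G=Z_1Z_1^T/\nu$. Given $Z_2$, it is $P_{\zeta^2I,\Psi}$, where
$$\zeta^2=\|Z_2\|^2/(\nu m),\qquad\Psi=Z_2^TZ_2/(\nu\zeta^2).\tag{D1}$$
We bound $P(\hat k=K)$ by conditioning on $Z_1$, and then select a value of $Z_2$.

*Comparison with a covariance of rank $K$.* Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $G$, and put $s=s_K(G)$. Form $\Phi_G$ by replacing the last $r$ eigenvalues by $s$. Then $k(\Phi_G)=K$ and $\theta(\Phi_G)=\theta_K(G)$.

By (i), the eigenvalues of $G$ tend to one uniformly in probability. Since $\nu^{-1/2}n^{-1/6}\sim\vartheta/a_r$, result (ii) shows that $\theta_K(G)/\vartheta$ converges in law to $\Xi/a_r$. For large $n$, the event
$$\mathcal E=\{\vartheta\le\theta_K(G)\le b_r\vartheta,\ \ \lambda_1/s<\Lambda\}$$
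therefore has probability at least $1/2$. It is determined by $(\lambda_1,\dots,\lambda_K,s)$.

Suppose also that $R_K(G)\le1/(2\sqrt m)$. Since $\psi(t)=t-\log(1+t)\le t^2$ for $|t|\le1/2$,
$$\mathrm{KL}(P_{G,I}\,\|\,P_{\Phi_G,I})=\frac m2\sum_{j>K}\psi(\lambda_j/s-1)\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. The assumption on $\hat k$ now gives
$$P_{G,I}(\hat k=K)\ge\tfrac14\qquad\text{on }\ \mathcal E\cap\{R_K(G)\le1/(2\sqrt m)\}.\tag{D2}$$

*The probability of a cluster.* Condition on $(\lambda_1,\dots,\lambda_K,s)$, and put $h_j=\lambda_{K+j}-s$. The vector $h$ lies in the $(r-1)$-dimensional cone $\{h_1\ge\dots\ge h_r,\ \sum h_j=0\}$. By the Wishart eigenvalue density, its conditional density is proportional to
$$\prod_{i<j}(h_i-h_j)\,w(h),\qquad w(h)=\prod_{j=1}^ru(h_j),$$
where
$$u(t)=(s+t)^{(\nu-n-1)/2}\prod_{i\le K}(\lambda_i-s-t)\,\mathbf 1\{-s<t<\lambda_K-s\}.$$

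For $\nu\ge n+1$, the function $u$ is log-concave. Hence $t\mapsto\log w(th)$ is concave, and its derivative at zero is $(\log u)'(0)\sum h_j=0$. It follows that $w(th)\ge w(h)$ for $0\le t\le1$. The measure $\prod_{i<j}(h_i-h_j)\,dh$ is homogeneous of degree $r(r-1)/2+r-1=d$. Rescaling gives, for $0<t\le1$ and $\rho>0$,
$$P(\|h\|\le t\rho\mid\lambda_1,\dots,\lambda_K,s)\ge t^d\,P(\|h\|\le\rho\mid\lambda_1,\dots,\lambda_K,s).$$

Take $\rho=r(\lambda_K-s)$. The probability on the right is then one, by the last inequality of Lemma A.3. Since $R_K(G)=\|h\|/s$ and $m\vartheta^2\ge1$, on $\mathcal E$ we obtain
$$P\{R_K(G)\le1/(2\sqrt m)\mid\lambda_1,\dots,\lambda_K,s\}\ge(2rb_r\vartheta\sqrt m)^{-d}.$$
Combining this with (D2) gives
$$P(\hat k=K)\ge\tfrac18(2rb_r)^{-d}(m\vartheta^2)^{-d/2}.\tag{D3}$$

*Selecting the column covariance.* By (i), all singular values of $Z_2$ lie within $\sqrt\nu+m^{1/4}=o(\sqrt m)$ of $\sqrt m$, except with probability at most $2e^{-\sqrt m/2}$. This probability is negligible compared with (D3), since $\vartheta\le1$ eventually. Some $Z_2$ with singular values in this range therefore satisfies
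$$P(\hat k=K\mid Z_2)\ge\tfrac1{16}(2rb_r)^{-d}(m\vartheta^2)^{-d/2}.$$
For this $Z_2$, the parameters in (D1) have all the stated properties. ∎
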